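# Self-consistent tubes for distributed MPC consensus: A classification of linear agents under static gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed model predictive control (DMPC), attacks can be detected by requiring each broadcast plan to stay in a tube around the previous one. Such a test should be *self-consistent*: if all neighbors of a normal agent pass it, then so does that agent's response. We determine which linear agents admit a static consensus gain and a tube with this property on every prediction horizon. The tube bounds the $\ell_p$ norm of the plan revision, and its cross-section is given by an arbitrary seminorm. For $p=2$, the condition is neutral stability. For every $p\neq2$, including the usual pointwise tube, the marginal dynamics must in addition split into cyclically permuted blocks, with a fully actuated block in each cycle. With one input, the marginal factor of the characteristic polynomial must therefore be $1$ or $z^d\pm1$. We also quantify the obstruction. Among neutrally stable single-input agents of order at most $n$, the worst unavoidable amplification of revisions is $n^{|1/2-1/p|}$ up to logarithmic factors, and it is $\Theta(\sqrt n)$ for pointwise tubes. The results concern the tube constraint; input constraints are not treated.

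**Keywords:** Distributed MPC, Resilient consensus, Consistency constraint, String stability, Invariant sets

## 1 Introduction

When the agents of a multi-agent system (MAS) solve their DMPC problems in parallel, each works with plans that its neighbors announced one step earlier. A consistency constraint keeps these plans useful by limiting how far they may be revised. Wei, Zhang, Zhang and Shi [1] gave this constraint a second role: the receiver checks it and disconnects any neighbor that violates it.

The same tube thus describes what an agent must tolerate and what it must deliver. Accepted revisions enter the pre-designed consensus law and revise the agent's own plan. The feasibility and convergence arguments of [1] need this induced revision to lie in the tube again. There is no margin, because an agent with undamped modes must eventually copy a persistent revision in full.

Two lines of earlier work bear on this requirement.

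*Consistency constraints in DMPC:* Bounds on the difference between assumed and actual trajectories go back to [2]. The scheme of [3] keeps each subsystem near a broadcast reference and imposes set inclusions among the tubes. Bounds on plan revisions also appear in recent safety analyses [4]. In [1], the required inclusion is deduced from a spectral radius condition, which does not in fact imply it (Section 5). These works give design conditions and do not characterize the agents for which the inclusion can hold.

*String stability and synchronization:* Non-amplification between neighbors is the subject of string stability [5], whose peak version is known to be more demanding than its energy version [6]. A loop with a double integrator fails even the latter [7]. For a scalar system of order $n$, the peak gain is at most $2n+1$ times the energy gain [8]. Static gains synchronize neutrally stable agents on fixed graphs [9], and stronger conclusions hold for agents with an invertible input matrix [10]. These results leave the following question open: *For which pairs $(A,B)$ can the gain and the shape of the tube be chosen so that plan revisions are never amplified, and how much amplification is unavoidable otherwise?*

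*Contributions:* We study this question for static linear gains and unrestricted horizons. To our knowledge, the classification for $p\ne2$ and the growth rates below are new.

- We give a necessary and sufficient condition on $(A,B)$ for any number of inputs and any $p\in[1,\infty]$ (Theorem 1). The condition is the same for all $p\neq2$. For $p=2$ it weakens to neutral stability, a case that is close to [7,9] and is included for comparison. Pointwise tubes with a round cross-section, as in [1], require all marginal modes to be fully actuated.
- For neutrally stable single-input agents, we find how fast the unavoidable amplification can grow with the order (Theorem 2). The bounds match up to a logarithmic factor for every $p$, and up to a factor $\sqrt2+o(1)$ for $p\in\{1,\infty\}$.

Section 2 formulates the problem and Section 3 constructs the tubes. Section 4 proves the classification and the amplification bounds. Section 5 revisits the examples of [1], and Section 6 concludes.

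*Notations:* The sum of two sets is the Minkowski sum, and $\oplus$ denotes a direct sum of subspaces. The characteristic polynomial of $A$ is $\chi_A$. A matrix or polynomial is Schur if its eigenvalues or roots lie in the open unit disc. A matrix is neutrally stable if its powers are bounded.

## 2 Preliminaries and problem formulation

### 2.1 Plan revisions

Each agent obeys $x_i(t+1)=Ax_i(t)+Bu_i(t)$, with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. Throughout, $(A,B)$ is stabilizable. As in [1], the plan made at time $t$ uses the inputs
$$
u_i(s|t)=K\sum_{j}a_{ij}\big(x_i(s|t)-\hat x_j(s|t)\big)+c_i(s|t),\qquad s\ge t .
$$
Here $\hat x_j(\cdot|t)$ is the plan received from neighbor $j$, and $c_i$ is the DMPC decision variable. The weights are nonnegative with $\sum_j a_{ij}=1$. Put
$$
C=-BK,\qquad A_K=A+BK=A-C .
$$

The standard candidate solution keeps $c_i(s|t)=c_i(s|t-1)$. Its revision is $r(k)=x_i(t+k|t)-x_i(t+k|t-1)$. Subtracting the two plans gives
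$$
r(k+1)=A_Kr(k)+Cw(k),\qquad r(0)=0, \tag{1}
$$
where $w(k)=\sum_ja_{ij}\big(\hat x_j(t+k|t)-\hat x_j(t+k|t-1)\big)$ averages the revisions of the neighbors.

### 2.2 Self-consistent tubes

For a seminorm $\nu$ on $\mathbb R^n$ and $p\in[1,\infty]$, let $\|w\|_{p,\nu}$ be the $\ell_p$ norm of $(\nu(w(k)))_{k\ge0}$. A receiver accepts a revision if this quantity is at most $\eta$. By convexity, an average of accepted revisions obeys the same bound.

**Definition 1.** A *design* is a pair $(K,\nu)$ such that $A_K$ is Schur and $\nu(x)=0$ implies $Cx=0$. Its *amplification* $\gamma_p(K,\nu)$ is the least $\gamma\ge0$ such that $\|r\|_{p,\nu}\le\gamma\|w\|_{p,\nu}$ in (1) for all finitely supported $w$. The design is *self-consistent* if $\gamma_p(K,\nu)\le1$.

The condition on $\nu$ says that the test sees everything that affects the receiver. By causality, the inequality extends to arbitrary $w$ and to every finite horizon. For $p=\infty$ and $\Delta=\{x:\nu(x)\le1\}$, self-consistency reads
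$$
\sum_{s=0}^{N-1}A_K^sC\Delta\subseteq\Delta\qquad\text{for all }N\ge1. \tag{2}
$$
For a horizon $N$ and a Euclidean ball $\Delta$, this is the inclusion used in the proof of [1, Theorem 1].

### 2.3 Block-cyclic agents

Let $A$ be neutrally stable. Write $\mathbb R^n=E\oplus E_s$, where $E$ belongs to the eigenvalues of modulus one and $E_s$ to the others. Let $\Pi$ be the projection onto $E$ along $E_s$, and put $\mathcal B=\operatorname{im}(\Pi B)$. Negative powers of $A$ are taken on $E$.

We use three standard facts. The map $A|_E$ is orthogonal for some inner product. There are integers $t_\ell\to\infty$ with $A^{t_\ell}\to\Pi$. By stabilizability, the subspaces $A^s\mathcal B$ span $E$.

**Definition 2.** The pair $(A,B)$ is *block-cyclic* if $A$ is neutrally stable and there are nonzero subspaces $X_1,\dots,X_l\subseteq\mathcal B$ and integers $d_j\ge1$ such that
$$
A^{d_j}X_j=X_j,\qquad E=\bigoplus_{j=1}^{l}\ \bigoplus_{s=0}^{d_j-1}A^sX_j . \tag{3}
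$$
The case $E=\{0\}$, $l=0$ is allowed.

For example, every neutrally stable agent with $\mathcal B=E$ is block-cyclic.

## 3 Design of the gain and the tube

### 3.1 Pre-designed consensus gain

We use the state-feedback form of the projection gain of Tuna [9]. Let $A$ be neutrally stable, and fix an inner product on $E$ that makes $A|_E$ orthogonal. Let $U\subseteq A^{-1}\mathcal B$ be a subspace whose images $A^sU$ span $E$, and let $P$ be the orthogonal projection of $E$ onto $U$. With a linear right inverse $G:\mathcal B\to\mathbb R^m$ of $\Pi B$, set $K=-GAP\Pi$. Then $C=C\Pi$ and
$$
\Pi(A_Kx+Cw)=A\big((I-P)\Pi x+P\Pi w\big). \tag{4}
$$

The matrix $A+\lambda BK$ is Schur whenever $|1-\lambda|<1$. Indeed, it equals $A$ on $E_s$ and induces $A(I-\lambda P)$ on $E$. An eigenvector $v$ of the latter with eigenvalue of modulus at least one must satisfy $Pv=0$. It is then an eigenvector of the orthogonal map $A|_E$, so it is orthogonal to every $A^sU$, which is impossible. In particular, $A_K$ is Schur.

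### 3.2 Energy tube and block tube

**Proposition 1.** If $A$ is neutrally stable, a self-consistent design exists for $p=2$. If $(A,B)$ is block-cyclic, one exists for every $p$, and for $p=\infty$ its seminorm can be taken to be a norm.

**Proof.** For $p=2$, take $U=A^{-1}\mathcal B$ and $\nu(x)=\|P\Pi x\|$. By (4),
$$
\|\Pi r(k+1)\|^2-\|\Pi r(k)\|^2=\nu(w(k))^2-\nu(r(k))^2 .
$$
Summing over $k$ gives $\gamma_2\le1$.

Now assume (3). Restrict an invariant inner product to each block and declare the blocks orthogonal. Since $A$ permutes the blocks, $A|_E$ remains orthogonal. Let $P_j$ project onto $A^{d_j-1}X_j=A^{-1}X_j$, and take $P=\sum_jP_j$. By (4),
$$
P_j\Pi r(k)=A^{d_j}P_j\Pi w(k-d_j)\quad\text{for }k\ge d_j,
$$
and $P_j\Pi r(k)=0$ for $k<d_j$. Hence $\gamma_p\le1$ when $\nu(x)$ is the $\ell_p$ norm of $(\|P_j\Pi x\|)_j$.

For the last claim, let $|y|$ be the largest norm of a block component of $y\in E$. Choose a norm $\|\cdot\|_s$ on $E_s$ in which $A$ has norm $\beta<1$, and set
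$$
\Delta=\{x:\ |\Pi x|\le1,\ \|(I-\Pi)x\|_s\le R\}.
$$
For $x,w\in\Delta$, (4) gives $|\Pi(A_Kx+Cw)|\le1$. The stable component of $A_Kx+Cw$ has norm at most $\beta R+c$, where $c$ does not depend on $R$ because $C=C\Pi$. For large $R$ we obtain $A_K\Delta+C\Delta\subseteq\Delta$, which implies (2). ∎

## 4 Theoretical analysis

### 4.1 Classification of the agents

The constructions of Section 3 cover every agent that admits a self-consistent design.

**Theorem 1.** Let $(A,B)$ be stabilizable.

1. For $p=2$, a self-consistent design exists if and only if $A$ is neutrally stable.
2. For each $p\in[1,\infty]\setminus\{2\}$, a self-consistent design exists if and only if $(A,B)$ is block-cyclic.
3. If a design is self-consistent for $p=\infty$ and $\nu$ is a strictly convex norm, then $\mathcal B=E$.

The proof uses three lemmas. The first is a differential form of the theorem that $L^p$-projections commute for $p\neq2$ [11]. Its last step is the computation showing that the center of a cubic form is commutative [12].

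**Lemma 1.** Let $f$ be the $q$-th power of a norm on a finite-dimensional Euclidean space, with $1\le q<\infty$ and $q\ne2$. Let $\mathcal M(f)$ be the set of linear maps $Q$ such that $Q^{\rm T}\nabla f=\nabla\varphi$ almost everywhere for some finite convex function $\varphi$. Then the members of $\mathcal M(f)$ are diagonalizable over $\mathbb R$ and commute. Moreover, if $Z$ is invertible and $f\circ Z=f$, then $Q\in\mathcal M(f)$ implies $Z^{-1}QZ\in\mathcal M(f)$.

**Proof.** The last assertion follows from the chain rule, with $\varphi\circ Z$ in place of $\varphi$.

Let $g$ be the convolution of $f$ with a smooth, compactly supported probability density. Then $g$ is smooth and convex. For $v\ne0$, we have $g(sv)/|s|^q\to f(v)>0$ as $s\to\pm\infty$. Since $q\neq2$,
$$
s\mapsto g(sv)\ \text{ is not a polynomial of degree at most two.} \tag{5}
$$

Let $H(x)$ be the Hessian of $g$. Finite convex functions are locally Lipschitz, so convolution commutes with their gradients. Thus $Q^{\rm T}\nabla g$ is a gradient for $Q\in\mathcal M(f)$, and
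$$
Q^{\rm T}H(x)=H(x)Q\quad\text{for all }x. \tag{6}
$$
By (5), the positive semidefinite matrices $H(x)$ have no common null vector. Some finite sum of them is therefore positive definite. By (6), $Q$ is self-adjoint for this sum, so it is diagonalizable over $\mathbb R$.

Let $\tau$ be the third derivative of $g$ at any point. It is a symmetric trilinear form. Differentiating (6) shows that a member of $\mathcal M(f)$ can be moved between any two arguments of $\tau$. For $Q,Q'\in\mathcal M(f)$,
$$
\tau(QQ'a,b,c)=\tau(Q'a,Qb,c)=\tau(a,Qb,Q'c)=\tau(Qa,b,Q'c)=\tau(Q'Qa,b,c).
$$
So the third derivative of $g$ in the direction $v=(QQ'-Q'Q)a$ vanishes everywhere. By (5), $v=0$. ∎

Fix a design, and let $\mathcal R=\sum_sA_K^s\operatorname{im}C=\sum_sA^s\operatorname{im}C$ be the reachable subspace of (1). On $\mathbb R^n/\mathcal R$, the matrices $A$ and $A_K$ induce the same Schur map. When $A$ is neutrally stable, it follows that $E\subseteq\mathcal R$, and we define
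$$
Q=A^{-1}\Pi C|_E,\qquad Q_t=A^tQA^{-t}\quad(t\in\mathbb Z).
$$
For $x,w\in E$,
$$
\Pi(A_Kx+Cw)=A\big(x+Q(w-x)\big). \tag{7}
$$
The next two lemmas establish the following property.

**(P)** The maps $Q_t$ are diagonalizable over $\mathbb R$, commute, and have no common nonzero null vector.

**Lemma 2.** If the design is self-consistent for some $p<\infty$, then $A$ is neutrally stable. If also $p\ne2$, then (P) holds.

**Proof.** Put $\Phi=\nu^p$. For $x\in\mathcal R$, consider the available storage [13]
$$
V(x)=\sup_{N\ge1,\ w}\ \sum_{k=0}^{N-1}\big[\Phi(r(k))-\Phi(w(k))\big],
$$
where $r$ follows the recursion in (1) from $r(0)=x$. If a finite input $w^0$ steers $0$ to $x$, then concatenation and self-consistency give $V(x)\le\sum_k\Phi(w^0(k))<\infty$.

The function $V$ is a supremum of convex functions. It satisfies $V\ge\Phi$ and $V(\alpha x)=|\alpha|^pV(x)$. Hence $V^{1/p}$ is a seminorm on $\mathcal R$. Prefixing one step to an input gives
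$$
V(A_Kx+Cw)-V(x)\le\Phi(w)-\Phi(x). \tag{8}
$$

Taking $w=x$ yields $V(Ax)\le V(x)$. So the subspace $\mathcal N=\{V=0\}$ is $A$-invariant, and $A$ has bounded powers on $\mathcal R/\mathcal N$. On $\mathcal N$ we have $\nu=0$, hence $C=0$, and $A=A_K$ is Schur there. Since $A$ is also Schur on $\mathbb R^n/\mathcal R$, every generalized eigenspace with eigenvalue of modulus at least one embeds in the complexification of $\mathcal R/\mathcal N$. Therefore $A$ is neutrally stable, and $V^{1/p}$ is a norm on $E$.

From $A^{t_\ell}\to\Pi$ we obtain $V\circ\Pi\le V$ on $\mathcal R$ and $V\circ A=V$ on $E$. Together with (7) and (8), this gives
$$
V\big(x+Q(w-x)\big)-V(x)\le\Phi(w)-\Phi(x),\qquad x,w\in E. \tag{9}
$$
Equality holds at $w=x$. Differentiating in $w$ there gives $Q^{\rm T}\nabla V(x)=\nabla\Phi(x)$ for almost every $x\in E$, with gradients taken in $E$. Thus $Q\in\mathcal M(V|_E)$. For $p\ne2$, Lemma 1 shows that the $Q_t$ are diagonalizable and commute.

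Finally, suppose that $Q_tx=0$ for all $t$. Then $QA^tx=0$ for all $t$. Applying (9) at the point $A^tx$ with $w=0$ gives $\Phi(A^tx)=0$, so $CA^tx=0$. Hence $A^tx=A_K^tx\to0$, which forces $x=0$ because $x\in E$. ∎

**Lemma 3.** If the design is self-consistent for $p=\infty$, then $A$ is neutrally stable and (P) holds. Moreover, the set $\Omega_E=\{x\in E:\nu(A^tx)\le1\text{ for all }t\ge0\}$ is a compact neighborhood of $0$ in $E$, and
$$
x+Q(w-x)\in\Omega_E\qquad\text{for all }x,w\in\Omega_E. \tag{10}
$$

**Proof.** The set $C\Delta$ is compact, because $C$ vanishes on the null space of $\nu$. Hence $\Omega=\sum_{s\ge0}A_K^sC\Delta$ is a compact, convex, symmetric neighborhood of $0$ in $\mathcal R$. It satisfies $A_K\Omega+C\Delta=\Omega$, and $\Omega\subseteq\Delta$ by (2). Thus $A\Omega\subseteq A_K\Omega+C\Omega\subseteq\Omega$. So $A$ has bounded powers on $\mathcal R$, and it is neutrally stable. Letting $A^{t_\ell}\to\Pi$ gives $\Pi\Omega=\Omega\cap E$ and $A(\Omega\cap E)=\Omega\cap E$.

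In particular, $\Omega\cap E\subseteq\Omega_E$. Conversely, for $x\in\Omega_E$, the input $w(k)=A^kx$ produces $r(k)=A^kx-A_K^kx\in\Omega$, and $r(t_\ell)\to x$. Hence $\Omega_E=\Omega\cap E$. Applying $A^{-1}\Pi$ to $A_K\Omega+C\Delta=\Omega$ now gives
$$
x-Qx+A^{-1}\Pi Cw\in\Omega_E\qquad(x\in\Omega_E,\ w\in\Delta), \tag{11}
$$
which contains (10).

Let $f$ be the support function of $\Omega_E$. It is a norm on $E$ with $f\circ A^{\rm T}=f$. At a point $y$ where $f$ is differentiable, put $x=\nabla f(y)\in\Omega_E$. By (10),
$$
f(y)=\langle x,(I-Q)^{\rm T}y\rangle+\langle x,Q^{\rm T}y\rangle\le f\big((I-Q)^{\rm T}y\big)+f(Q^{\rm T}y)\le f(y).
$$
Hence $\langle x,Q^{\rm T}y\rangle=f(Q^{\rm T}y)$, so $Qx$ is a subgradient of $f\circ Q^{\rm T}$ at $y$. Therefore $Q\nabla f=\nabla(f\circ Q^{\rm T})$ almost everywhere, that is, $Q^{\rm T}\in\mathcal M(f)$. By Lemma 1 with $q=1$, the maps $Q_t^{\rm T}$ are diagonalizable and commute, and so do the $Q_t$.

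For such a family, there is no common null vector exactly when the ranges span $E$. Suppose that a linear functional $\xi$ on $E$ annihilates all these ranges. Then each $\xi_t=\xi\circ A^t$ annihilates $QE$. In (11), let $x$ maximize $\xi_t$ over $\Omega_E$. This gives $\xi_t(A^{-1}\Pi Cw)\le0$ for all $w\in\Delta$, and hence $\xi_t\circ A^{-1}\Pi C=0$ by symmetry of $\Delta$. As this holds for all $t$, the functional $\xi\circ\Pi$ vanishes on $\mathcal R\supseteq E$. Thus $\xi=0$. ∎

**Proof of Theorem 1.** Sufficiency in 1) and 2) is Proposition 1, and necessity in 1) is Lemma 2.

Let $p\neq2$. By Lemmas 2 and 3, $A$ is neutrally stable and (P) holds. Hence $E$ is the direct sum of the nonzero joint eigenspaces of the family $(Q_t)$. Since $Q_tA=AQ_{t-1}$, the map $A$ sends the joint eigenspace with eigenvalues $(q_t)_t$ onto the one with eigenvalues $(q_{t-1})_t$. So $A$ permutes these finitely many subspaces.

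By (P), no eigenvalue sequence is identically zero. Each cycle of the permutation therefore contains a subspace $Y_j$ on which $Q=Q_0$ is a nonzero scalar. Then $X_j=AY_j=AQY_j\subseteq\mathcal B$, and (3) holds with $d_j$ the length of the cycle. This proves 2).

For 3), we may assume $E\ne\{0\}$. The set $\Omega_E$ is the unit ball of $\max_Z\nu(Zx)$, where $Z$ ranges over the compact group generated by $A|_E$. It is therefore strictly convex. Suppose that $Q$ is singular. Take $\xi\ne0$ with $\xi\circ Q=0$, and let $x$ be the unique maximizer of $\xi$ on $\Omega_E$. Every point in (10) with this $x$ is also a maximizer. Thus $Q(w-x)=0$ for all $w\in\Omega_E$, so $Q=0$, contrary to (P). Hence $E=AQE\subseteq\mathcal B$. ∎

**Corollary 1.** Let $m=1$ and $p\ne2$. A self-consistent design exists if and only if $\chi_A$ is a Schur polynomial multiplied by $1$, $z^d-1$ or $z^d+1$, for some $d\ge1$.

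**Proof.** Suppose that (3) holds and $E\neq\{0\}$. Since $\mathcal B$ is a line, we have $l=1$ and $X_1=\mathcal B$. With $d=\dim E$, neutral stability gives $A^d\Pi B=\pm\Pi B$, so $A|_E$ has characteristic polynomial $z^d\mp1$.

Conversely, the factor $1$ means that $E=\{0\}$. A factor $z^d\mp1$ makes $A$ neutrally stable with $A^d=\pm I$ on $E$. By stabilizability, $\Pi B,\dots,A^{d-1}\Pi B$ is a basis of $E$, which gives (3). ∎

### 4.2 Amplification analysis

In this subsection $m=1$ and $A$ is neutrally stable, so its eigenvalues of modulus one are simple. Let $\gamma_p^*(A,B)$ be the infimum of $\gamma_p(K,\nu)$ over all designs. Let $\Gamma_p(n)$ be the supremum of $\gamma_p^*(A,B)$ over all such stabilizable pairs of order at most $n$.

By (1), $Kr$ is the convolution of $Kw$ with $h_s=-KA_K^{s-1}B$, $s\ge1$. The matrix determinant lemma gives
$$
T(z):=\sum_{s\ge1}h_sz^{-s}=1-S(z),\qquad S=\chi_A/\chi_{A_K}. \tag{12}
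$$
In particular, $T(\lambda)=1$ at every eigenvalue $\lambda$ of $A$ on the unit circle.

Let $\|h\|_{p\to p}$ be the norm of convolution with $h$ on $\ell_p$. For a stabilizing $K\neq0$ and $B\ne0$,
$$
\min_\nu\gamma_p(K,\nu)=\|h\|_{p\to p}.
$$
Indeed, $\nu(x)=|Kx|$ gives equality. For any other $\nu$, restrict $w$ to multiples of a maximizer of $|Kx|$ on $\{\nu\le1\}$ to obtain $\gamma_p\ge\|h\|_{p\to p}$.

We recall that $\|h\|_{p\to p}$ is the same for conjugate exponents. It equals $\|h\|_1$ for $p\in\{1,\infty\}$. It is at least $\max_{|z|=1}|T(z)|$, with equality for $p=2$.

We also need a standard consequence of the restricted isometry theorem.

**Lemma 4.** There is an absolute constant $C_0$ with the following property. For all integers $L\ge2$ and $1\le k\le L$, there is a set $D$ of at most $C_0k\log^4L$ $L$-th roots of unity such that $\|f\|_1\ge\frac13\sqrt k\,\|f\|_2$ whenever $f\in\mathbb R^L$ satisfies $\sum_{s=0}^{L-1}f(s)\lambda^{-s}=0$ for all $\lambda\in D$.

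**Proof.** By [14], there is a matrix $\Theta$, consisting of at most $C_0k\log^4L$ rescaled rows of the Fourier matrix, such that $\frac12\|v\|_2^2\le\|\Theta v\|_2^2\le\frac32\|v\|_2^2$ for all $k$-sparse $v$. Let $D$ index these rows, so that $\Theta f=0$. Split $f$ into $k$-sparse pieces $f_0,f_1,\dots$ in order of decreasing magnitude of the entries. Then $\sum_{j\ge1}\|f_j\|_2\le\|f\|_1/\sqrt k$, and $\Theta f=0$ gives $\|f_0\|_2\le\sqrt3\sum_{j\ge1}\|f_j\|_2$. The claim follows. ∎

**Theorem 2.** For neutrally stable, stabilizable single-input agents, the following hold.

1. There is an absolute constant $c>0$ such that, for all $p\in[1,\infty]$ and $n\ge2$,
$$
\frac{c\,n^{|1/2-1/p|}}{\log^3n}\le\Gamma_p(n)\le n^{|1/2-1/p|}.
$$
2. For $p\in\{1,\infty\}$, $\Gamma_p(n)\ge(1-o(1))\sqrt{n/2}$ as $n\to\infty$.
3. If $(A,B)$ is not block-cyclic, then $\gamma_\infty^*(A,B)>1$.

Dilated Blaschke products and small power sums are familiar tools from work on Schäffer's problem [15,16]. Here the prescribed zeros lie on the unit circle, where the power sums are recurrent, so the lower bounds must also use the degree of $T$.

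**Proof.** *Upper bound in 1).* Let $\lambda_1,\dots,\lambda_e$ be the eigenvalues of modulus one. If $e=0$, take $K=0$. Otherwise, for $0<\rho<1$, use the low gain that moves each $\lambda_j$ to $\rho^2\lambda_j$ and fixes the other eigenvalues. Then
$$
S=\prod_{j=1}^eS_j,\qquad S_j(z)=\frac{z-\lambda_j}{z-\rho^2\lambda_j}.
$$
On $|z|=\rho$ we have $|S|=\rho^{-e}$, so Parseval's identity gives $\sum_s\rho^{-2s}h_s^2=\rho^{-2e}-1$. By the Cauchy–Schwarz inequality,
$$
\|h\|_1^2\le\frac{\rho^2(\rho^{-2e}-1)}{1-\rho^2}\longrightarrow e\qquad(\rho\to1).
$$
On $|z|=1$ we have $|1-S_j|\le1$, and $S_j\to1$ uniformly outside any neighborhood of $\lambda_j$. Since the $\lambda_j$ are distinct, $\max_{|z|=1}|T|\le1+o(1)$. The Riesz–Thorin theorem now gives $\gamma_p^*\le e^{|1/2-1/p|}$, and $e\le n$.

For both lower bounds, we choose a set $D$ of at most $n/2$ roots of unity. We let $A$ be a real orthogonal matrix with simple spectrum $D\cup\overline D$, and choose $B$ so that $(A,B)$ is controllable. The gain $K$ is an arbitrary stabilizing one.

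*Lower bound in 1).* By duality, let $p\le2$. Since $\Gamma_p(n)\ge1$, we may take $n$ large. Put $L=\lceil2n\log_2n\rceil$ and $k=\lfloor n/(2C_0\log^4L)\rfloor$, and take $D$ from Lemma 4. Write $\gamma=\|h\|_{p\to p}\ge1$. We may assume $\gamma\le\sqrt n$.

For $0\le s<L$, define
$$
f(s)=\delta_{s,0}-\sum_{j\equiv s\ ({\rm mod}\ L)}h_j .
$$
Testing the convolution on long trains of unit impulses with spacing $L$ gives $\|f\|_p\le1+\gamma\le2\gamma$. The Fourier transform of $f$ at an $L$-th root of unity $\lambda$ is $S(\lambda)$, which vanishes on $D$.

We next bound $\|f\|_2$ from below. The polynomials in (12) are monic with all roots in the closed disc. By Jensen's formula, $\log|S|$ has mean zero on the unit circle. Also $|S|\le2\sqrt n$ there. Hence the set $\{|S|>1/2\}$ has normalized measure at least
$$
\frac1{\log_2(4\sqrt n)}\ge\frac1{\log_2n}.
$$
This set is a union of at most $n$ arcs, since $4|\chi_A|^2-|\chi_{A_K}|^2$ is a trigonometric polynomial of degree at most $n$. It therefore contains at least $L/\log_2n-n\ge L/(2\log_2n)$ of the $L$-th roots of unity. By Parseval's identity, $\|f\|_2^2\ge1/(8\log_2n)$.

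Hölder's inequality and Lemma 4 now give
$$
2\gamma\ge\|f\|_p\ge L^{1/p-1}\|f\|_1\ge\tfrac13L^{1/p-1}\sqrt k\,\|f\|_2\ge\frac{c'\,n^{1/p-1/2}}{\log^3n}.
$$

*Proof of 2).* Take an odd prime $q\le n/2$ with $q=(1-o(1))n/2$, and put $L=q^2-1$. We use Bose's difference set [17]. Fix $\vartheta\in\mathbb F_{q^2}\setminus\mathbb F_q$ and an isomorphism $\psi$ from $\mathbb F_{q^2}^*$ onto the $L$-th roots of unity. Set
$$
D=\{\psi(\vartheta+x):x\in\mathbb F_q\},\qquad\sigma_s=\sum_{\lambda\in D}\lambda^{-s}.
$$
The ratios $y=(\vartheta+x)/(\vartheta+x')$ with $x\ne x'$ run exactly once through $\mathbb F_{q^2}\setminus\mathbb F_q$, because $1/(y-1)=(\vartheta+x')/(x-x')$. So, when $L\nmid s$,
$$
|\sigma_s|^2=q-\sum_{y\in\mathbb F_q^*}\psi(y)^{-s}\le q .
$$
Summing $T(\lambda)=1$ over $D$ gives
$$
q=\sum_sh_s\sigma_s\le\sqrt q\,\|h\|_1+q\sum_{j\ge1}|h_{jL}|. \tag{13}
$$

We control the last sum by a Hankel estimate in the spirit of [8]. The matrix $(h_{i+i'-1})_{i,i'\ge1}$ has rank at most $n$ and operator norm at most $\|h\|_1$. Its nuclear norm is thus at most $n\|h\|_1$. The positions
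$$
(i,\ jL+1-i),\qquad (j-1)L/2<i\le jL/2,\quad j\ge1,
$$
lie in distinct rows and distinct columns, and they carry the entries $h_{jL}$. The sum of the moduli of such entries is at most the nuclear norm. Therefore $\frac L2\sum_j|h_{jL}|\le n\|h\|_1$. Substituting into (13) gives
$$
\|h\|_1\ge\big(q^{-1/2}+2n/L\big)^{-1}=(1-o(1))\sqrt{n/2}.
$$

*Proof of 3).* Let $\Lambda\neq\emptyset$ be the set of eigenvalues of modulus one. Suppose that $\Lambda$ is closed under $(\lambda_1,\lambda_2,\lambda_3)\mapsto\lambda_1\bar\lambda_2\lambda_3$. Then it is a coset $\{z:z^d=\zeta\}$ of a finite group, and $\zeta=\pm1$ because $A$ is real. By the proof of Corollary 1, $(A,B)$ would be block-cyclic. Hence some $\mu=\lambda_1\bar\lambda_2\lambda_3$ with $\lambda_i\in\Lambda$ is not an eigenvalue.

For a stabilizing $K$, write $\|h\|_1=1+\varepsilon$. On the unit circle define $N(z)\ge0$ by
$$
N(z)^2=\sum_s|h_s|\,\big|1-\operatorname{sgn}(h_s)z^{-s}\big|^2=2\big(1+\varepsilon-\operatorname{Re}T(z)\big).
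$$
Then $N(\lambda_i)^2=2\varepsilon$. For numbers of modulus one, $|1-\alpha_1\bar\alpha_2\alpha_3|\le\sum_i|1-\alpha_i|$. Minkowski's inequality therefore gives $N(\mu)\le3\sqrt{2\varepsilon}$, that is, $\operatorname{Re}T(\mu)\ge1-8\varepsilon$. Since $|T(\mu)|\le1+\varepsilon$ and $|\chi_{A_K}(\mu)|\le2^n$,
$$
18\varepsilon+\varepsilon^2\ge|1-T(\mu)|^2\ge4^{-n}|\chi_A(\mu)|^2>0 .
$$
This bound does not depend on $K$. ∎

Three remarks clarify the scope of Theorems 1 and 2.

1. **Relation to recursive feasibility.** Self-consistency states that the shifted candidate satisfies the tube constraint for all accepted revisions. When it fails, the optimization problem may still have other feasible points, but feasibility and cost decrease no longer follow from that candidate. When it holds, input constraints still need a separate argument.
2. **Role of the horizon.** For one fixed horizon and neutrally stable $A$, a sufficiently small gain satisfies the inclusion in (2). Our results apply when the gain is fixed first and the horizon may be arbitrarily long. This matches [1], where the test is stated for all $k\ge0$ and the horizon is assumed to be sufficiently large.
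3. **Agent-dependent tubes.** Different cross-sections do not enlarge the class for $p=\infty$. Suppose that symmetric convex bodies $\Delta_i$ satisfy $\sum_sA_K^sC\big(\sum_ja_{ij}\Delta_j\big)\subseteq\Delta_i$ for all $i$. If $\pi$ is a stationary distribution of $[a_{ij}]$, then $\Delta=\sum_i\pi_i\Delta_i$ satisfies (2).

## 5 Examples

**Example 1: Oscillators.** The first example of [1] has
$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0.5\\0.5\end{bmatrix}.
$$
Here $\chi_A=z^2+1$, so the pair is block-cyclic. Since $\mathcal B\ne E$, the disc used in [1] is not self-consistent for any gain.

A diamond is self-consistent. Take $K=[\kappa,-\kappa]$ with $0<\kappa\le1$, so that $\chi_{A_K}=z^2+1-\kappa$. In the coordinates $y_1=x_1+x_2$ and $y_2=x_2-x_1$, the point $A_Kx+Cw$ is
$$
\big((1-\kappa)y_2(x)+\kappa y_2(w),\ -y_1(x)\big).
$$
Hence $\Delta=\{|x_1|+|x_2|\le1\}=\{\max(|y_1|,|y_2|)\le1\}$ satisfies (2).

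The gain $K=[0.3125,-0.3724]$ of [1] gives
$$
T(z)=\frac{0.02995z-0.34245}{z^2+0.02995z+0.65755}.
$$
At the horizon $N=20$ used there, the spectral radius in [1, Theorem 1] equals $|\sum_{s=1}^{21}h_s|\approx0.18$, so that condition holds. However, $\sum_{s=1}^{14}|h_s|\approx1.011$. Applying $K$ to both sides of (2) shows that the inclusion fails for every $N\ge14$ and every symmetric convex body $\Delta$.

Now let $A$ be the rotation by any other angle in $(0,\pi)$, with a single input $B\neq0$. By Corollary 1, no self-consistent design exists for $p\ne2$. Thus the quarter-turn oscillator of [1] is the only one in this family that admits a self-consistent pointwise tube. By contrast, the gain $K=-B^{\rm T}A/\|B\|^2$ with the energy test
$$
\sum_k|B^{\rm T}Aw(k)|^2\le\eta^2
$$
is self-consistent for every angle.

**Example 2: Vehicles.** The longitudinal model of [1] has a Jordan block of size two at the eigenvalue $1$. By Theorem 1, it admits no self-consistent design for any $p$. This conclusion concerns leaderless operation. It does not cover a platoon in which part of the weight is placed on a leader whose plan is never revised.

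## 6 Conclusion

We have classified the linear agents for which a static gain and an $\ell_p$ tube on plan revisions can be made self-consistent on all horizons. Energy tubes are available for all neutrally stable agents, whereas every other exponent requires a block-cyclic structure. For neutrally stable single-input agents of order $n$, pointwise tubes can force an amplification of order $\sqrt n$, and this order is sharp. These results favor testing the energy of a revision over testing its peak.

Three questions remain open: 1) how to combine energy tubes with input constraints in a recursively feasible scheme; 2) how the classification changes for dynamic or preview-based laws; and 3) whether the logarithmic factor in Theorem 2 can be removed for all $p$.
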